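# Limits of Matrix Criteria for the Pseudo-$P$-Convexity of a Quadratic Form in Several Blocks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove lower bounds for exact criteria for the pseudo-$P$-convexity of a quadratic form on the positive orthant. If the number of blocks of variables is unrestricted and each block has size at most two, recognition is complete for the universal theory of the reals. For a suitable such partition of $31n+14$ variables, every polynomial criterion has a member of degree at least $2^n$. For $k\ge2$ blocks of size $n\ge2$, every such criterion has $n^k$ specified principal minors among its factors. For two blocks, signs of minors do not suffice, and it is NP-hard to decide whether a suitable partition exists. All these results hold for nonsingular matrices with a single negative eigenvalue.

## 1. INTRODUCTION

Let the coordinates of $\mathbf R^N$ be partitioned into $k$ blocks, and write $u^{(a)}$ for the vector that agrees with $u$ on block $a$ and vanishes elsewhere. Let $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_k$ be a product of open convex sets, one for each block. The form $f(u)=\frac12u^TQu$, with $Q$ symmetric, is *pseudo-$P$-convex* on $\mathcal C$ if

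$$(u'-u)^T(Qu)^{(a)}\ge0\quad(a=1,\dots,k)\qquad\text{implies}\qquad f(u')\ge f(u) \tag{1.1}$$

for all $u,u'\in\mathcal C$. The notion is due to Hackman and Passy [14]. It ensures that a Kuhn–Tucker point on a product of convex subsets is a global minimum there. For a given partition, $\mathcal P$ will denote the class of matrices satisfying (1.1) on the positive orthant $(0,\infty)^N$.

For $k=1$, (1.1) is pseudoconvexity, and $\mathcal P$ was determined by Martos [15], Cottle and Ferland [7], and Ferland [10]. Its nonconvex members are the matrices with nonpositive entries and exactly one negative eigenvalue. They can be recognized from signs of minors.

First, Hackman, and Passy [11] took up the case $k=2$. They showed that $Q$ has at most two negative eigenvalues, and they described the points of pseudo-$P$-convexity by a quartic inequality. On the orthant they obtained sufficient conditions in the form of conegativity tests, and they analyzed the case in which one block is a single variable. Conegativity, too, is decided by signs of minors [8]. It is co-NP-complete [18], and its failure has a witness of polynomial length [21].

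Our purpose is to show how far criteria of this kind can be carried. Call $Q$ *regular* if it is nonsingular, has exactly one negative eigenvalue, and has positive definite diagonal blocks. A *matrix criterion* for a partition is a finite list of nonzero real polynomials in the entries of $Q$ whose signs determine, for regular $Q$, whether $Q\in\mathcal P$. The list may have any length, and the signs may be combined by any rule.

For blocks of size one, the minors form a criterion and recognition is in co-NP (Remark 1). Our main results show what happens once blocks of size two are allowed, in unrestricted number:

- Every relatively closed semialgebraic subset of an open cube is an affine section of $\mathcal P$ for some such partition (Corollary 1).
- For a suitable partition of $31n+14$ variables, every criterion contains a polynomial of degree at least $2^n$ (Theorem 2). This bound is unconditional.
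- Recognition is $\forall\mathbf R$-complete (Theorem 3). Thus it cannot be reduced to conegativity tests unless $\mathrm{NP}=\exists\mathbf R$.

Ahmadi et al. [1] proved that convexity and pseudoconvexity of quartics are NP-hard to recognize. Bläser, Dutta, and Jindal [3] proved $\forall\mathbf R$-completeness for convexity of polynomials. Blekherman and Dey [4] proved NP-hardness for Lorentzian quadratic forms on the semidefinite cone. Here the function is quadratic and the domain is the orthant. Our results follow the pattern of Mnëv's universality theorem [17]. The use of repeated squaring, as in [13], and the device of dominating squared errors by a margin variable, as in [19, Lemma 2.7], are borrowed from that literature.

Section 2 collects preliminaries. Section 3 encodes a system of quadratic inequalities in a regular matrix, and Section 4 derives the results just listed. Section 5 determines $\mathcal P$ exactly on a ball of matrices with $k$ equal blocks, which gives lower bounds in terms of $k$. Section 6 returns to two blocks.

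## 2. MATHEMATICAL PRELIMINARIES

We write $\mathbf 1$ for a vector of ones, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $Q[Z]$ for the principal submatrix indexed by $Z$. A vector $d$ is *tangent* at $u$ if

$$d^T(Qu)^{(a)}=0,\qquad a=1,\dots,k. \tag{2.1}$$

The point $u$ is *bad* if $d^TQd<0$ for some $d$ tangent at $u$.

For two blocks, the next lemma is the quadratic case of [11, Theorem 2]. We adapt the extremal argument used there.

**LEMMA 1.** *The form $f$ is pseudo-$P$-convex on $\mathcal C$ if and only if $\mathcal C$ contains no bad point.*

*Proof.* If $d$ shows that $u$ is bad, then $u'=u+td$ violates (1.1) for small $t>0$.

Suppose there is no bad point, and let $u,u'$ satisfy the premise of (1.1). On $[0,1]^k$ define

$$h(\alpha)=f\Big(u+\sum_a\alpha_a(u'-u)^{(a)}\Big),$$

and let $H$ be its constant Hessian. The set

$$\mathcal A=\{\alpha:\ h(\alpha)\ge h(0),\ \text{and }\partial_ah(\alpha)\ge0\text{ whenever }\alpha_a<1\}$$

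is compact and contains $0$. Let $\alpha^*$ maximize $\sum\alpha_a$ on $\mathcal A$. It suffices to prove that $\alpha^*=\mathbf 1$.

Suppose not, and put $Z=\{a:\alpha_a^*<1,\ \partial_ah(\alpha^*)=0\}$. If $Z$ is empty, any coordinate below $1$ can be increased slightly within $\mathcal A$, a contradiction. Otherwise, all linear combinations of the $(u'-u)^{(a)}$ with $a\in Z$ are tangent at the point corresponding to $\alpha^*$. Hence $H[Z]$ is positive semidefinite. A minimizer $p$ of $p^THp$ over the probability vectors supported on $Z$ satisfies $(Hp)_a\ge p^THp\ge0$ for all $a\in Z$. Thus $\alpha^*+tp\in\mathcal A$ for small $t>0$, again a contradiction. ■

**REMARK 1.** Suppose all blocks have size one. By Lemma 1, $Q\notin\mathcal P$ exactly when there is a set $Z$ such that $Q[Z]$ is not positive semidefinite and the rows indexed by $Z$ have a positive null vector. Given $Z$, both properties can be checked in polynomial time, so recognition is in co-NP. Both are also determined by signs of minors. For the second property, recall that every nonnegative null vector is a sum of nonnegative null vectors of minimal support, and that these are given by Cramer's rule.

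We shall use two elementary facts about inertia.

(I) If $Q$ is nonsingular with one negative eigenvalue and $d^TQd<0$, then $Q$ is positive definite on $\{w:d^TQw=0\}$.

(II) Let $\mathcal U\subset\mathcal V$ be subspaces. If $Q$ is positive definite on $\mathcal U$ and takes a negative value on $\mathcal V$, then some $d\in\mathcal V$ with $d^TQd<0$ is $Q$-orthogonal to $\mathcal U$.

Our bounds on criteria rest on the following standard observation.

**LEMMA 2.** *Let $Q(\theta)$ be an affine family of regular matrices on an open set $\Theta$. Suppose every neighborhood of $\theta^*\in\Theta$ contains parameters of both members and nonmembers of $\mathcal P$. Then every criterion contains a polynomial $p$ such that $p(Q(\theta))$ vanishes at $\theta^*$ but not identically.*

*Proof.* Otherwise all the signs would be constant near $\theta^*$. ■

The class $\exists\mathbf R$ consists of the problems reducible in polynomial time to the truth of an existential sentence over the reals. It contains NP. The class $\forall\mathbf R$ consists of the complementary problems. We use the theorem of Mnëv [17] and Shor [20] that the following problem is $\exists\mathbf R$-complete (see [16, Section 4]).

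*Simple order type realizability.* Given signs $\chi_{ijl}\in\{-1,1\}$ for all $i<j<l$, decide whether there are points $P_1,P_2,\dots$ in the plane with

$$\chi_{ijl}\det[P_j-P_i,\ P_l-P_i]>0\qquad(i<j<l). \tag{2.2}$$

## 3. QUADRATIC INEQUALITIES AS QUADRATIC FORMS

For $\alpha,\beta>0$ let

$$s(\alpha,\beta)=\frac{\beta^2}{\alpha^2+\beta^2}.$$

This function decreases in $\alpha$ and increases in $\beta$. Each block of size two will contribute one value of $s$ to the test for a bad point. The first step is to show that four such values can enforce the equation $t=r^2$.

**LEMMA 3.** *For $0<r,t<\frac14$, let*

$$G(r,t)=s(t,r)+s(1,r)+s(1-t,\,1+t-2r)+s(1-t,\,1+t+2r). \tag{3.1}$$

*Then $G(r,t)\le2-(r^2-t)^2$, and $G(r,r^2)=2$.*

*Proof.* Put $w=1+t$, $h=4(r^2-t)$, and $(m_1,\dots,m_4)=(2t,\,2,\,w-2r,\,w+2r)$. The numbers $D_i=h+2wm_i$ are

$$D_1=4(t^2+r^2),\quad D_2=4(1+r^2),\quad D_3=(1-t)^2+m_3^2,\quad D_4=(1-t)^2+m_4^2.$$

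Consequently

$$2-G=\frac{m_1^2}{D_1}+\frac{m_2^2}{D_2}-\frac{m_3^2}{D_3}-\frac{m_4^2}{D_4}.$$

Now $m_i^2/D_i=(D_i-2h+h^2/D_i)/(4w^2)$, and $D_1+D_2=D_3+D_4$. Hence

$$2-G=\frac{4(r^2-t)^2}{w^2}\Big(\frac1{D_1}+\frac1{D_2}-\frac1{D_3}-\frac1{D_4}\Big). \tag{3.2}$$

We have $D_1<\frac12$, $D_2<\frac{17}4$, $D_3>\frac{13}{16}$, and $D_4>2$. The last factor in (3.2) therefore exceeds $2+\frac4{17}-\frac{16}{13}-\frac12>\frac12$. Since $4/w^2>2$, both assertions follow. ■

Let $q_1,\dots,q_m$ be polynomials of degree at most two, and consider the system

$$q_j(y)>\theta_j\quad(j=1,\dots,m),\qquad y\in(0,1)^n. \tag{3.3}$$

With $r_{ab}=(y_a+y_b)/8$ we have $y_ay_b=32r_{ab}^2-8r_{aa}^2-8r_{bb}^2$, also when $a=b$. Thus we can write

$$q_j(y)=\lambda_j\big(y,\,r_1(y)^2,\dots,r_p(y)^2\big),\qquad p\ge1, \tag{3.4}$$

where each $\lambda_j(y,t)$ is affine and each $r_i$ is one of the $r_{ab}$. Let $C$ be an integer bounding, for every $j$, the sum of the absolute values of the coefficients of $t$ in $\lambda_j$.

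Put $K=4p+1$. Let $(A_l,B_l)$, $l=1,\dots,K$, list the four pairs of arguments in $G(r_i(y),t_i)$ for each $i$, followed by the pair $(1,\mu)$. These are affine functions of $(y,t,\mu)$.

Consider vectors

$$g=(\rho,\eta,y,t,\mu,\alpha_1,\beta_1,\dots,\alpha_K,\beta_K)\in\mathbf R^{N_1},\qquad N_1=n+9p+5,$$

where $\rho,\eta,\mu$ are scalars. Let $\mathcal K(\theta)$ be the cone of vectors $g>0$ which, after scaling to $\eta=1$, satisfy

$$y_i<1,\qquad 4t_i<1,\qquad \lambda_j(y,t)-C\mu>\theta_j,\qquad \alpha_l>A_l,\qquad\beta_l<B_l. \tag{3.5}$$

This cone is defined by $N_2=2n+18p+m+7$ inequalities $\ell_j^Tg>0$. We take the $\ell_j$ expressing $g>0$ to be the coordinate vectors. The parameter $\theta$ enters only the $\eta$-coordinates of the $\ell_j$, and it does so affinely. Finally, define

$$\Phi(g)=\sum_{l=1}^Ks(\alpha_l,\beta_l).$$

**LEMMA 4.** *A vector $y$ solves (3.3) if and only if it is the $y$-part of some $g\in\mathcal K(\theta)$ with $\eta=1$ and $\Phi(g)>2p$.*

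*Proof.* For such a $g$, all $A_l$ and $B_l$ are positive. Monotonicity of $s$ and Lemma 3 give

$$2p<\Phi(g)\le\sum_iG(r_i(y),t_i)+s(1,\mu)\le2p-\sum_i\big(r_i(y)^2-t_i\big)^2+\mu^2 .$$

Thus $|r_i(y)^2-t_i|<\mu$ for all $i$, and $q_j(y)\ge\lambda_j(y,t)-C\mu>\theta_j$.

Conversely, given a solution, take $\rho=\eta=1$, $t_i=r_i(y)^2$, and $\mu>0$ small. Then $\sum s(A_l,B_l)=2p+s(1,\mu)>2p$. Choose each $\alpha_l$ slightly above $A_l$ and each $\beta_l$ slightly below $B_l$. ■

The second step makes the orthant simulate the cone $\mathcal K(\theta)$. We add one block of size one for each inequality, in such a way that its partial derivative must vanish at every bad point.

**THEOREM 1.** *Given (3.4), let $N=3n+27p+m+13$. There are a partition of $N$ variables into blocks of size at most two and a symmetric matrix $Q(\theta)$, affine in $\theta$, with the following properties for all $\theta\in[-1,1]^m$.*

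(i) *$Q(\theta)$ is regular.*

(ii) *If (3.3) is solvable, then $Q(\theta)$ has a bad point $u>0$.*

(iii) *If $u>0$ is bad, then (3.3) has a solution all of whose coordinates are at least $\min_iu_i/\max_iu_i$.*

*In particular, $Q(\theta)\in\mathcal P$ if and only if (3.3) has no solution.*

*Proof.* Define $v\in\mathbf R^{N_1}$ by $v^Tg=\sum_l\alpha_l-\rho$, and put

$$S=2pI-vv^T.$$

Since $|v|^2=4p+2$, we have $Sv=-(2p+2)v$. Choose an integer $M$ with $|S\ell_j|\le M$ for all $j$ and all $\theta\in[-1,1]^m$. Let $T$ be the matrix with rows

$$T_0=v^T,\qquad T_j=M^{-1}\ell_j^TS-2v^T\quad(1\le j\le N_2).$$

Let $e$ be the coordinate vector of $\eta$. As $v^Te=0$, the column $Te$ has first entry $0$ and its other entries in $[-1,1]$. Hence $\kappa=N_2-|Te|^2\ge0$. Put $S'=S+\kappa ee^T$. For $u=(x,z)\in\mathbf R^{N_1}\times\mathbf R^{N_2+1}$ define

$$u^TQu=x^TS'x+|z-Tx|^2. \tag{3.6}$$

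For each $l$, the two coordinates of $x$ in the positions of $\alpha_l,\beta_l$ form a block. Every other variable is a block by itself.

Only the column $Te$ of $T$ depends on $\theta$, and it is affine in $\theta$. Hence the only possibly nonaffine entry of $T^TT$ is the diagonal entry $|Te|^2$, whose variation is cancelled by $\kappa$. Thus $Q$ is affine in $\theta$.

The matrix $Q$ is congruent to $S'\oplus I$. The matrix $S'$ has the simple eigenvalue $-(2p+2)$, and its other eigenvalues are $2p$ and $2p+\kappa$. The principal submatrix of $Q$ belonging to $x$ is $S'+T^TT\succeq S+vv^T=2pI$, and the one belonging to $z$ is $I$. This proves (i).

We next claim that

$$d^TS'd+(T_jd)^2\ge0\qquad\text{for all }d\in\mathbf R^{N_1}\text{ and }0\le j\le N_2. \tag{3.7}$$

This is clear for $j=0$. For $j\ge1$ we have $2|v^Td|\le|d|+|T_jd|$. Therefore $(T_jd)^2\ge2(v^Td)^2-|d|^2$, which gives (3.7).

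Now let $u=(x,z)>0$. The gradient is

$$Qu=\big(S'x-T^T(z-Tx),\ z-Tx\big).$$

If $z_j\ne T_jx$ for some $j$, every tangent vector has zero $z_j$-coordinate. Then (3.6) and (3.7) show that $u$ is not bad.

Suppose instead that $z=Tx$, and put $g=Sx$. Then

$$\ell_j^Tg=M(z_j+2z_0)>0\qquad(1\le j\le N_2), \tag{3.8}$$

so $g\in\mathcal K(\theta)$. The $z$-part of a tangent vector is now unrestricted, and can be chosen to annihilate the last term of (3.6). The $x$-part $d$ must be orthogonal in each block to the positive vector $g+\kappa(e^Tx)e$. So $d$ vanishes on the blocks of size one, and on the $l$th pair it equals

$$c_l\,\frac{(\beta_l,-\alpha_l)}{\sqrt{\alpha_l^2+\beta_l^2}},$$

where $\alpha_l,\beta_l$ are the coordinates of $g$ and $c_l$ is arbitrary. It follows that

$$d^TS'd=2p\sum_lc_l^2-\Big(\sum_lc_l\sqrt{s(\alpha_l,\beta_l)}\Big)^2 .$$

By the Cauchy–Schwarz inequality and its equality case, we have shown that

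$$u>0\text{ is bad}\iff z=Tx\ \text{ and }\ \Phi(Sx)>2p. \tag{3.9}$$

Suppose $u$ is bad. Scaling $g=Sx$ to $\eta=1$ gives a solution of (3.3), by Lemma 4. By (3.8), each coordinate of this solution has the form $(z_j+2z_0)/(z_{j'}+2z_0)$. This proves (iii).

For (ii), take $g\in\mathcal K(\theta)$ with $\Phi(g)>2p$. Its coordinate $\rho$ is constrained only by $\rho>0$, so we may replace it by $\sum\alpha_l+\delta$ with $\delta\ge0$. Put $x=S^{-1}g$. For $\delta=0$ we have $v^Tg=0$. Hence $x=g/(2p)>0$, and $T_jx=\ell_j^Tg/M>0$ for $j\ge1$. These inequalities persist for small $\delta>0$, and then also $T_0x=\delta/(2p+2)>0$. The point $u=(x,Tx)$ is therefore positive, and it is bad by (3.9).

The last assertion follows from Lemma 1. ■

**REMARK 2.** Suppose that the $\lambda_j$ have integer coefficients bounded by a polynomial in $N$, and that $8\theta$ is integral. Then $C$ and $M$ can be taken polynomially bounded, and each $8\ell_j$ is integral. Hence $(8M)^2Q(\theta)$ is an integer matrix with polynomially bounded entries, computable in polynomial time.

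## 4. LOWER BOUNDS FOR BLOCKS OF SIZE AT MOST TWO

**COROLLARY 1.** *Let $\mathcal X$ be a relatively closed semialgebraic subset of $(0,1)^\nu$. There is an affine family $Q(\omega)$, $\omega\in(0,1)^\nu$, of regular matrices with blocks of size at most two, such that $Q(\omega)\in\mathcal P$ if and only if $\omega\in\mathcal X$.*

*Proof.* Every open semialgebraic set is a finite union of sets defined by finitely many strict polynomial inequalities [5, Theorem 2.7.2]. Write the complement of $\mathcal X$ in the cube as $\bigcup_i\bigcap_j\{P_{ij}>0\}$. Scale each $P_{ij}$ so that the absolute values of its coefficients sum to at most $\frac12$.

For each nonconstant monomial $\pi$ of degree at most $\max\deg P_{ij}$, introduce variables $y_\pi^-,y_\pi^+\in(0,1)$. If $\pi=\omega_l$, require $y_\pi^-<\omega_l<y_\pi^+$. Otherwise fix a proper factorization $\pi=\pi'\pi''$ and require

$$y_\pi^-<y_{\pi'}^-y_{\pi''}^-,\qquad y_\pi^+>y_{\pi'}^+y_{\pi''}^+ .$$

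These conditions force $y_\pi^-<\pi(\omega)<y_\pi^+$, and they can be met with arbitrarily small gaps. In $P_{ij}$, replace each $\pi$ by $y_\pi^-$ if its coefficient is positive and by $y_\pi^+$ otherwise. This gives an affine lower bound $P_{ij}^-\ge-\frac12$ for $P_{ij}(\omega)$.

With further variables $w_i,c_i\in(0,1)$, require

$$P_{ij}^->2w_i-1\quad\text{for all }i,j,\qquad\sum_ic_i(2w_i-1)>0 .$$

In any solution some $2w_i-1$ is positive, so $\omega\notin\mathcal X$. Conversely, suppose that $P_{ij}(\omega)>0$ for some $i$ and all $j$. Take small gaps, $w_i$ slightly above $\frac12$, $c_i=\frac12$, and the remaining $w$'s and $c$'s small. This is a solution.

The system has the form (3.3), with each $\theta_j$ equal to $0$ or to some $\pm\omega_l$. Apply Theorem 1. ■

**THEOREM 2.** *For every $n\ge1$ there is a partition of $31n+14$ variables into blocks of size at most two for which every matrix criterion contains a polynomial of degree at least $2^n$.*

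*Proof.* Apply Theorem 1 to the system

$$-y_1>-a,\qquad y_i^2-y_{i+1}>0\quad(1\le i<n),\qquad y_n^2>b. \tag{4.1}$$

Here $r_i=y_i/4$, $p=n$, and $m=n+1$, so $N=31n+14$. For $0<a,b<1$, the system is solvable exactly when $b<a^{2^n}$. Thus the affine family $Q(a,b)$ satisfies

$$Q(a,b)\in\mathcal P\iff b\ge a^{2^n}.$$

By Lemma 2, some member of the criterion restricts to a nonzero polynomial in $(a,b)$ that vanishes at infinitely many points of the curve $b=a^{2^n}$. This restriction is divisible by $b-a^{2^n}$. Since an affine substitution cannot raise the degree, the member has degree at least $2^n$. ■

The same family shows that a failure of pseudo-$P$-convexity may be visible only on a doubly exponential scale.

**COROLLARY 2.** *For every $n\ge1$ there is a regular integer matrix of order $N=31n+14$, with blocks of size at most two and entries bounded by a polynomial in $n$, whose form is pseudo-$P$-convex on $(2^{-2^n},1)^N$ but not on the positive orthant.*

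*Proof.* Take $a=\frac14$ and $b=0$ in (4.1). The system is solvable, and every solution has $y_n<2^{-2^n}$. Use Theorem 1, Lemma 1, and Remark 2. ■

**THEOREM 3.** *Given an integer symmetric matrix and a partition of its variables, it is $\forall\mathbf R$-complete to decide whether the matrix belongs to $\mathcal P$. This remains true for regular matrices with blocks of size at most two and entries bounded by a polynomial in $N$.*

*Proof.* Condition (1.1) is a universal sentence, so the problem lies in $\forall\mathbf R$.

By translation and positive scaling, the points in (2.2) may be confined to the open unit square. Then (2.2) is a system (3.3) with $\theta=0$ and all nonzero coefficients equal to $\pm1$. Theorem 1 and Remark 2 produce, in polynomial time, a matrix of the stated kind which belongs to $\mathcal P$ exactly when (2.2) has no solution. ■

In particular, suppose that membership in $\mathcal P$ were equivalent to the conegativity of all matrices in some family, indexed by strings of polynomial length, with each matrix computable in polynomial time. By [21] the problem would be in co-NP, and so $\exists\mathbf R=\mathrm{NP}$.

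## 5. LOWER BOUNDS FOR A GIVEN NUMBER OF BLOCKS

We now consider $k\ge2$ blocks, each of size $n\ge2$. A *transversal* is a set containing one index from each block. Let $J_n$ be the $n\times n$ matrix of ones, and put

$$L=kI_k-J_k,\qquad c=16k,\qquad\varepsilon=\frac1{4kn},\qquad Q^0=cL\otimes J_n+I_k\otimes(I_n-J_n).$$

**THEOREM 4.** *Every symmetric $Q$ with $\|Q-Q^0\|\le\varepsilon$ is regular. It belongs to $\mathcal P$ if and only if $\det Q[\mathcal S]\le0$ for all $n^k$ transversals $\mathcal S$.*

*Proof.* Write $Q=Q^0+E$. Let $\Pi$ be the orthogonal projection onto the vectors with sum zero in every block. On the range of $\Pi$, the matrix $Q^0$ is the identity. On the blockwise constant vectors it has the eigenvalue $-(n-1)$, with eigenvector $\mathbf 1$, and the eigenvalue $cnk-n+1$, with multiplicity $k-1$. Its diagonal blocks are $\succeq I$. Hence $Q$ is regular, and

$$\|Q^{-1}-(Q^0)^{-1}\|\le\frac{\varepsilon}{1-\varepsilon}\le2\varepsilon .$$

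If $w$ is supported on one block, this spectral decomposition gives

$$w^T(Q^0)^{-1}w=|\Pi w|^2+\Big(\frac{k-1}{k(cnk-n+1)}-\frac1{k(n-1)}\Big)|w-\Pi w|^2 .$$

The coefficient in parentheses is at most $\frac1{2kn}-\frac1{kn}=-2\varepsilon$. For such $w$, therefore,

$$w^TQ^{-1}w\le(1+2\varepsilon)|\Pi w|^2\le\tfrac98|\Pi w|^2. \tag{5.1}$$

Let $X$ be a $kn\times k$ matrix whose $a$th column $x_a$ is a probability vector supported on block $a$. Then $\|X\|\le1$, and

$$P=X^TQX=cL-\operatorname{diag}(1-|x_a|^2)+X^TEX. \tag{5.2}$$

The off-diagonal entries of $P$ are negative, and $\|P-cL\|\le2$. So all eigenvalues of $P$ except the smallest are at least $ck-2$, and its principal submatrices of order $k-1$ are $\succeq(c-2)I$. In particular, $\det P>0$ if and only if $P$ is positive definite. The matrices $Q[\mathcal S]$ are the matrices $P$ for which every $x_a$ is a coordinate vector.

*Necessity.* Suppose $\det Q[\mathcal S]>0$. By continuity, $P$ is positive definite for some $X$ whose columns are positive on their blocks. A positive definite matrix with negative off-diagonal entries has a positive inverse [2, Chapter 6]. Let $\xi>0$ be the first column of $P^{-1}$, and put $u=X\xi>0$. Then $u^TQu>0$, and $x_a^TQu=0$ for $a\ge2$.

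Let $\mathcal V$ be spanned by $x_2,\dots,x_k$ and the coordinate vectors of block $1$. It contains $u$. Obtain $\tilde X$ from $X$ by making its first column uniform on block $1$. By (5.2), the vector $w=\tilde X\mathbf 1\in\mathcal V$ satisfies

$$w^TQw\le-(1-1/n)+\varepsilon k<0 .$$

By (II), some $d\in\mathcal V$ has $d^TQd<0$ and $d^TQu=0$. For $a\ge2$, the vector $d^{(a)}$ is a multiple of $x_a$, so (2.1) holds for these $a$. Since $d^TQu=0$, it holds for $a=1$ as well. Thus $u$ is bad.

*Sufficiency.* Suppose $u>0$ is bad, as shown by $d$. After scaling, $u=X\xi$ with $\xi>0$ and $\max\xi_a=1$. Put $g=Qu$ and $F=u^TQu=\xi^TP\xi$.

Both $u$ and $Q^{-1}g^{(a)}$ are $Q$-orthogonal to $d$. By (I), $F>0$, and the Cauchy–Schwarz inequality for $Q$ applies to these two vectors. Since $\Pi g=\Pi u+\Pi Eu$, we have $|\Pi g^{(a)}|\le1+\varepsilon\sqrt k\le\frac98$. Using (5.1), we obtain

$$\xi_a^2(P\xi)_a^2=(u^Tg^{(a)})^2\le F\,(g^{(a)})^TQ^{-1}g^{(a)}\le2F. \tag{5.3}$$

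Put $\delta=\sum_b(1-\xi_b)$, and choose $a$ with $\xi_a=1$. Then $(L\xi)_a=\delta$, and $\xi^TL\xi=(\mathbf 1-\xi)^TL(\mathbf 1-\xi)\le k\delta^2$. By (5.2),

$$(P\xi)_a\ge c\delta-2,\qquad F\le ck\delta^2+\tfrac18 .$$

If $\delta>\frac12$, then $c\delta>16$, and (5.3) gives $\frac{49}{64}c^2\delta^2\le\frac18c^2\delta^2+\frac14$, which is impossible. Hence every $\xi_b\ge\frac12$, and summing (5.3) gives $|P\xi|^2\le8kF$.

If $P$ were not positive definite, each of its eigenvalues would satisfy $\lambda^2\ge(ck-2)\lambda$. This would give $|P\xi|^2\ge(ck-2)F>8kF$. So $P$ is positive definite.

It remains to replace the columns of $X$ by coordinate vectors. Fix $a$, let $X'$ consist of the other columns, and put $P'=X'^TQX'\succeq I$. Then $P$ is positive definite exactly when $\varphi(x_a)>0$, where

$$\varphi(w)=w^TQw-(X'^TQw)^TP'^{-1}(X'^TQw).$$

If $w$ is supported on block $a$ and has sum zero, then $Q^0w=w$ and $X'^TQw=X'^TEw$. Hence $\varphi(w)\ge(1-\varepsilon-\varepsilon^2)|w|^2\ge0$. Thus $\varphi$ is convex on the simplex of block $a$, and so it is positive at some vertex. Replace $x_a$ by that vertex. Doing this for each $a$ in turn yields a transversal with $\det Q[\mathcal S]>0$. ■

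**COROLLARY 3.** *For $k\ge2$ blocks of size $n\ge2$, each transversal minor $\det Q[\mathcal S]$ divides a member of every matrix criterion. The degrees in a criterion therefore sum to at least $kn^k$.*

*Proof.* Fix $\mathcal S$. Obtain $Q^*$ from $Q^0$ by slightly decreasing every entry of the off-diagonal blocks outside $\mathcal S\times\mathcal S$. Then $Q^*[\mathcal S]=cL$, while $\mathbf 1^TQ^*[\mathcal S']\mathbf 1<0$ for every other transversal $\mathcal S'$. Near $Q^*$, therefore, $\mathcal P$ is defined by $\det Q[\mathcal S]\le0$ alone.

For some $i\in\mathcal S$, write $\det Q[\mathcal S]=\Delta Q_{ii}+\Delta'$, where $\Delta$ and $\Delta'$ do not involve $Q_{ii}$. We have $\Delta(Q^*)>0$. By Lemma 2, the product $W$ of the members of the criterion vanishes on the graph $Q_{ii}=-\Delta'/\Delta$ near $Q^*$. Hence $\det Q[\mathcal S]$ divides $\Delta^jW$ for some $j$. The determinant of a generic symmetric matrix is irreducible, and $\deg\Delta<k$. So $\det Q[\mathcal S]$ divides a member. ■

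Deciding whether a graph on $n$ vertices has a clique of size $k$ is W[1]-hard [9]. Under the exponential time hypothesis, it cannot be done in time $\psi(k)n^{o(k)}$ for any computable $\psi$ [6].

**COROLLARY 4.** *For regular rational matrices, deciding whether $Q\notin\mathcal P$ is W[1]-hard in the number $k$ of blocks. Under the exponential time hypothesis, no algorithm decides it in time $\psi(k)B^{o(k)}$, where $B$ is the input length and $\psi$ is computable.*

*Proof.* Index each block by the vertices of a graph, and put $\gamma=1/(4k^4n^2)$. Let $E$ have zero diagonal blocks. Its other entries are $\gamma$ for adjacent vertices, and $-k^2\gamma$ for equal or nonadjacent vertices. Then $\|E\|\le k^3n\gamma=\varepsilon$.

Put $Q=Q^0+E$. If $\mathcal S$ selects a clique of size $k$, then $Q[\mathcal S]=cL+\gamma(J_k-I_k)$ is positive definite. Otherwise $\mathbf 1^TQ[\mathcal S]\mathbf 1<0$. Apply Theorem 4. ■

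## 6. QUADRATIC FORMS IN TWO BLOCKS

The constructions of Section 4 need a growing number of blocks. We close with two obstructions that are already present in the setting of [11].

*(a) Signs of Minors Do Not Suffice*

For $0<a<b$, consider the regular matrix

$$Q(a,b)=\left[\begin{array}{cc|cc}a+1&a-1&b&b\\a-1&a+1&b&b\\\hline b&b&a+1&a-1\\b&b&a-1&a+1\end{array}\right].$$

**THEOREM 5.** *The matrix $Q(a,b)$ belongs to $\mathcal P$ if and only if $(a+b)^2\ge b-a$. Consequently, for two blocks of size two, the list of all minors is not a matrix criterion.*

*Proof.* Let $\xi_i$ and $z_i$ be the sum and the difference of the variables in block $i$. The orthant becomes $|z_i|<\xi_i$, and

$$u^TQu=z_1^2+z_2^2+a(\xi_1^2+\xi_2^2)+2b\xi_1\xi_2 .$$

Put $e_1=z_1/(a\xi_1+b\xi_2)$ and $e_2=z_2/(b\xi_1+a\xi_2)$. A tangent vector has arbitrary $z$-components $\zeta_i$, and its $\xi$-components are $-e_i\zeta_i$. Thus $u$ is not bad exactly when

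$$(1+ae_1^2)(1+ae_2^2)\ge b^2e_1^2e_2^2. \tag{6.1}$$

The left side is at least $(1+a|e_1e_2|)^2$. Also $|e_1e_2|\le(a+b)^{-2}$, because $(a\xi_1+b\xi_2)(b\xi_1+a\xi_2)\ge(a+b)^2\xi_1\xi_2$. Hence $(a+b)^2\ge b-a$ implies (6.1). Letting $u\to(1,0,1,0)$ in (6.1) gives the converse.

Suppose the minors formed a criterion. By Lemma 2, some minor of $Q(a,b)$ would be a nonzero multiple of the irreducible polynomial $(a+b)^2+a-b$. Each minor has degree at most two in $(a,b)$, since $Q(a,b)-Q(0,0)$ has rank at most two. So the multiplier would be constant. But each minor is even or odd in $b$, since negating the second block changes $b$ to $-b$. The polynomial $(a+b)^2+a-b$ is neither. ■

*(b) The Partition Is Hard to Find*

The orthant is a product with respect to every partition of the variables. To prove that the Kuhn–Tucker points of a given form are global minima, one may therefore use any partition that works.

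**THEOREM 6.** *Given a nonsingular rational symmetric matrix with exactly one negative eigenvalue, it is NP-hard to decide whether it belongs to $\mathcal P$ for some partition into two nonempty blocks.*

*Proof.* Let $A$ be a $0$–$1$ matrix with $n$ columns and three ones in each row. Deciding whether $Aw=\mathbf 1$ has a solution $w\in\{0,1\}^n$ is NP-complete [12, Problem LO4]. For $\chi=(w,\omega)\in\mathbf R^n\times\mathbf R$, define $R$ by

$$\chi^TR\chi=2|w|^2-(2n+1)\omega^2+(2n+2)|Aw-\omega\mathbf 1|^2 .$$

This form is positive definite on $\omega=0$ and negative at $(\frac13\mathbf 1,1)$. So $R$ is nonsingular with one negative eigenvalue. At a nonzero $0$–$1$ vector $\chi$, its value is at most $-1$ if $\omega=1$ and $Aw=\mathbf 1$, and at least $1$ otherwise.

Let $N=n+2$, let the integer $\Gamma\ge1$ bound the absolute values of the entries of $R$ and $R^{-1}$, and put $c=6N^2\Gamma^2$. For $u=(u_0,\bar u)\in\mathbf R\times\mathbf R^{n+1}$ define

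$$u^TQu=c(\mathbf 1^Tu)^2+\bar u^TR^{-1}\bar u .$$

The matrix $Q$ is computable in polynomial time and is congruent to $[c]\oplus R^{-1}$. Moreover, $Q^{-1}(0,y)=(-\mathbf 1^TRy,\,Ry)$ for every $y\in\mathbf R^{n+1}$.

Fix a partition, let block $2$ be the block not containing $u_0$, and let $(0,\chi)$ be its indicator vector. Take any $u>0$ with $\mathbf 1^Tu=1$, and put $h=Q^{-1}(Qu)^{(2)}$. The tangent vectors at $u$ are exactly those $Q$-orthogonal to both $u$ and $h$. We have $(Qu)^{(2)}=c\,(0,\chi+e)$ with all $|e_i|\le\Gamma/c$. Hence

$$\big|c^{-2}h^TQh-\chi^TR\chi\big|\le3N^2\Gamma^2/c=\tfrac12 .$$

If $\chi^TR\chi\le-1$, then $h^TQh<0$, and $u$ is not bad by (I). If $\chi^TR\chi\ge1$, then

$$h^TQh\ge c^2/2,\qquad u^TQu\ge c/2,\qquad|u^TQh|\le2c .$$

Since $c>16$, the form is positive definite on the span of $u$ and $h$, and $u$ is bad by (II). Thus the partitions for which $Q\in\mathcal P$ correspond exactly to the $0$–$1$ solutions of $Aw=\mathbf 1$. ■
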